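# Minimax Regret of Model and Policy Transfer in Hidden-Parameter MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a Hidden-Parameter MDP (HiP-MDP) must act on an inexact estimate of the task parameter. Fu et al. (2023) bounded the resulting loss of model transfer and of policy transfer when the discounted dynamics contract. We remove that condition for bounded rewards and determine the smallest regret that any algorithm can guarantee. Under the model-transfer assumptions, and again under the policy-transfer assumptions, we give the exact dimension-free minimax regret for all Lipschitz constants, discount factors and error levels. The two answers can differ by a factor of the horizon. Inserting the estimate into the policy is minimax optimal. Planning optimally in the estimated model is not: it can lose almost the whole return at an error level where a randomized, truncated planner loses only a bounded number of steps of reward. When both sets of assumptions hold and the discount is at least 1/2, we determine the minimax regret up to a universal constant. It can be arbitrarily smaller than both earlier bounds.

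## 1 Introduction

A HiP-MDP (Doshi-Velez & Konidaris, 2016) is a family of control tasks indexed by an unobserved parameter $\theta$. An estimate of $\theta$ is commonly used in one of two ways. *Model transfer* inserts it into a simulator and plans there. *Policy transfer* inserts it into a policy trained on the whole family. We call these the *plug-in* methods.

Fu et al. (2023) isolate the cost of estimation by taking the simulator and the policy to be exact. Their main performance bounds (Lemmas 4.5 and 5.3) are linear in the estimation error $\epsilon$. Both need $\gamma K_T^S<1$, where $K_T^S$ is the Lipschitz constant of the dynamics in the state. At $\gamma=0.99$ this allows nearby states to separate by only about one percent per step. Moreover, upper bounds for two particular methods cannot show which assumption is more useful, or whether a third method would do better.

We answer these questions through the minimax regret over all randomized, history-dependent algorithms. First, we compute it under the model assumptions and attain it with a new algorithm (Theorem 4.1 and Corollary 4.2). Even for contracting dynamics, this algorithm improves the worst-case regret of plug-in planning by a factor between $\sqrt2$ and $2$. For expanding dynamics the factor can be of order $1/(1-\gamma)$. Second, we compute the minimax regret under the policy assumptions, where no algorithm improves on the plug-in method (Theorem 5.1). Third, we characterize it when both assumptions hold, using a hybrid method (Theorem 6.1).

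## 2 Background and Related Work

The state space $S$ is closed, the action space $A$ is compact, and both lie in Euclidean spaces. The parameter set $\Theta\subset\mathbb R^d$ is compact. Rewards $R(s,a;\theta)$ are bounded and continuous. Transitions $T(\cdot|s,a;\theta)$ are weakly continuous with finite first moments. We write $W$ for the 1-Wasserstein distance, $\gamma\in(0,1)$ for the discount, $H=1/(1-\gamma)$ for the horizon, and $\mu$ for the initial distribution. For a distribution $\omega$ on $\Theta$, the functions $R_g(\cdot,\omega)$ and $T_g(\cdot,\omega)$ are the $\omega$-averages of $R$ and $T$.

**Definition 2.1.** We use three conditions, in which all Lipschitz constants are positive and finite.

- **(S)** $R$ and $T$ are Lipschitz in $s$ with constants $L=K_R^S$ and $K=K_T^S$, where distances between transitions are measured by $W$. All rewards lie in one interval of length at most $B$. We allow $B=\infty$ if $\gamma K<1$.
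- **(M)** $R$ and $T$ are Lipschitz in $\theta$ with constants $K_R^\Omega$ and $K_T^\Omega$.
- **(P)** $R$ and $T$ are Lipschitz in $a$ with constants $K_R^A$ and $K_T^A$. There is a joint policy $\pi(\cdot|s,\omega)$ that is $K_\pi^\Omega$-Lipschitz in $\omega$ for $W$, and $\pi(\cdot|s,\delta_\theta)$ is optimal from every state of task $\theta$.

Condition (S) is assumed throughout. Fu et al. use (M) for model transfer and (P) for policy transfer, and their regime corresponds to $B=\infty$. We never require a policy to be continuous in the state.

The agent knows the family, an estimate $\hat\omega$, and an error bound $\epsilon>0$. The true task lies in
$$C=\{\theta\in\Theta: W(\delta_\theta,\hat\omega)\le\epsilon\}.$$
By Jensen's inequality, $C$ is contained in the ball of radius $\epsilon$ around the mean of $\hat\omega$. Let $J_\theta^\sigma$ be the expected discounted return of an algorithm $\sigma$ in task $\theta$, and let $J_\theta^*$ be the optimal return.

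**Definition 2.2.** For $X\in\{M,P,MP\}$, the minimax regret is
$$\mathcal R_d^X=\sup\ \inf_\sigma\ \sup_{\theta\in C}\,(J_\theta^*-J_\theta^\sigma),\qquad \mathcal R_\infty^X=\sup_d\mathcal R_d^X .$$
The outer supremum is over families satisfying the conditions named by $X$, and over $\mu$ and $\hat\omega$ with $C\neq\emptyset$. The algorithm may randomize and may learn from all observed states and rewards.

The one-step errors in rewards and transitions are
$$u_\Omega=K_R^\Omega\epsilon,\quad \eta_\Omega=K_T^\Omega\epsilon,\qquad u_A=K_R^AK_\pi^\Omega\epsilon,\quad \eta_A=K_T^AK_\pi^\Omega\epsilon .$$
Put $[x]=\min(x,B)$ and $G_t=\sum_{i=0}^{t-1}K^i$. Our results are expressed through three functions:
$$w(\eta)=\sum_{t\ge0}\gamma^t[LK^t\eta],\qquad \Phi(u,\eta)=\sum_{t\ge0}\gamma^t[u+L\eta G_t],\qquad \Lambda(u,\eta)=[u]+\gamma H\,[u+w(\eta)].$$
We write $w_n$ and $\Phi_n$ for the sums over $t<n$. Always $\Phi\le\Lambda$. If $B=\infty$, then
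$$\Phi(u,\eta)=\Lambda(u,\eta)=\frac{u}{1-\gamma}+\frac{\gamma L\eta}{(1-\gamma)(1-\gamma K)}. \tag{1}$$
In this notation the two bounds of Fu et al. are $\Phi(u_\Omega,\eta_\Omega)$ and $\gamma\Lambda(u_A,\eta_A)$.

Lipschitz value functions and compounding model error were studied by Hinderer (2005) and Asadi et al. (2018), and $\Phi$ is the latter's error sum with each term capped. Zhou et al. (2024) and Bozkurt et al. (2026) bound the loss of plug-in policies through the regularity of the value function. Lobel & Parr (2024) give a tight simulation lemma in total variation.

The closest work without contraction is that of Maran et al. (2023). They prove that Lipschitz policies have Hölder value functions and deduce imitation bounds with a sharp critical exponent. Wang & Blanchet (2026) show that Wasserstein robustness restores Lipschitz values. Simchowitz et al. (2025) prove compounding-error lower bounds for learning from demonstrations, and Bongole et al. (2024) bound minimax regret through its Bayesian dual. To our knowledge, the quantities in Definition 2.2 have not been determined before.

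Our model-transfer algorithm combines three existing ideas. Shorter planning horizons protect against model error (Jiang et al., 2015). Randomization lowers minimax regret (Manski, 2007). Energy-maximizing measures satisfy a pointwise equilibrium inequality (Björck, 1956; Saff & Totik, 1997).

## 3 Continuity of the Value Function of HiP-MDPs

We begin with two tools whose proofs are standard. All proofs are in Appendix C.

**Lemma 3.1.** *In an MDP satisfying (S), the optimal $n$-step value satisfies $|V_n(s)-V_n(s')|\le w_n(|s-s'|)$. The optimal value satisfies $|V^*(s)-V^*(s')|\le w(|s-s'|)$.*

For finite $B$ and small $\eta$, the order of $w(\eta)$ is $\eta$ if $\gamma K<1$ and $\eta\log(1/\eta)$ if $\gamma K=1$. If $\gamma K>1$ it is $\eta^\alpha$, where
$$\alpha=\log(1/\gamma)/\log K .$$
The next lemma is a form of the performance-difference argument (Kakade & Langford, 2002; Maran et al., 2023).

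**Lemma 3.2.** *Let an optimal stationary policy of an MDP satisfying (S) induce the reward $r^*(s)$ and kernel $P^*(s)$. Let $(r,P)$ be a Markov reward process with value $V$ and bounded rewards in the same interval. If $r\ge r^*-u$ and $W(P(s),P^*(s))\le\eta$ everywhere, then $V^*-V\le\Lambda(u,\eta)$.*

## 4 Minimax Regret of Model Transfer in HiP-MDPs

The dimension of the parameter enters through the constant
$$m_d=\max_\nu\iint|z-z'|\,d\nu(z)\,d\nu(z'),$$
where $\nu$ ranges over distributions on the unit ball of $\mathbb R^d$. We have $m_1=1$ and $m_d\le\sqrt2$. The maximizer is uniform on the sphere (Björck, 1956), so $m_2=4/\pi$ and $m_3=4/3$.

Algorithm 1 in Appendix A samples a parameter from a distribution that favors both high value and wide spread. It then plans for that parameter over a finite horizon determined by $\epsilon$.

**Theorem 4.1.** *Let $\varphi(x)=\Phi(xu_\Omega,x\eta_\Omega)$. Under (M), Algorithm 1 has regret at most $\varphi(m_d)$ for every $\theta\in C$. Moreover, with $\nu$ ranging over distributions on the unit ball,*
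$$\max_\nu\iint\varphi(|z-z'|)\,d\nu\,d\nu\ \le\ \mathcal R_d^M\ \le\ \varphi(m_d).$$

The two sides meet in the dimension-free problem. In the regime of Fu et al. they meet in every dimension.

**Corollary 4.2.** *For all values of the constants,*
$$\mathcal R_\infty^M=\Phi(\sqrt2\,u_\Omega,\sqrt2\,\eta_\Omega),$$
*and $\mathcal R_d^M\ge\varphi(m_d)/2$ for every $d$. If $B=\infty$, then for every $d$,*
$$\mathcal R_d^M=m_d\left(\frac{K_R^\Omega}{1-\gamma}+\frac{\gamma K_R^SK_T^\Omega}{(1-\gamma)(1-\gamma K_T^S)}\right)\epsilon .$$

We compare this with plug-in planning, which runs a stationary optimal policy of the model $(R_g(\cdot,\hat\omega),T_g(\cdot,\hat\omega))$. Let $\mathcal R_d^{\rm plug}$ be its worst-case regret under (M), over instances and choices of that policy.

**Theorem 4.3.** *For every $d\ge1$,*
$$\Lambda(u_\Omega,\eta_\Omega)\le\mathcal R_d^{\rm plug}\le\Lambda(u_\Omega,\eta_\Omega)+\Phi(u_\Omega,\eta_\Omega).$$
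*If $B=\infty$, then $\mathcal R_d^{\rm plug}=2\Phi(u_\Omega,\eta_\Omega)$.*

The proof of Lemma 4.5 of Fu et al. compares the optimal values of two models. Theorem 4.3 shows that their expression must be doubled to bound the regret of the deployed policy. For a scalar parameter, their undoubled expression is exactly the minimax regret, and Algorithm 1 attains it.

The hard instance for plug-in planning is a repair problem. The planner sees a small deviation and pays its whole future cost $w(\eta_\Omega)$ to remove it, expecting that it will not return. In the true task it returns at every step.

## 5 Minimax Regret of Policy Transfer in HiP-MDPs

Under (M), a better algorithm avoids this repeated payment. Under (P), no algorithm does.

**Theorem 5.1.** *Under (P), the plug-in policy $\pi(\cdot|s,\hat\omega)$ has worst-case regret exactly $\Lambda(u_A,\eta_A)$ in every dimension. Moreover,*
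$$(1-4He^{-d/8})\,\Lambda(u_A,\eta_A)\le\mathcal R_d^P\le\Lambda(u_A,\eta_A).$$
*In particular, $\mathcal R_\infty^P=\Lambda(u_A,\eta_A)$.*

The new part is the lower bound, which is effective once $d$ is of order $\log H$. In the hard family, the agent could stop paying for repairs by playing one task-specific action. It cannot find that action, although the optimal policies of all tasks are close at every state. The theorem also shows that the leading factor $\gamma$ in Lemma 5.3 of Fu et al. must be removed, since the first action already incurs a loss.

**Corollary 5.2.** *Suppose $\gamma\ge1/2$ and $\gamma K>1$. Then*
$$\Phi(u,\eta)\le Hu+8H^\alpha w(\eta),\qquad \Lambda(u,\eta)\ge\gamma H\,[w(\eta)]. \tag{2}$$
*This has two consequences.*

1. *If $(u_\Omega,\eta_\Omega)=(u_A,\eta_A)$, then $\liminf_{\epsilon\to0}\mathcal R_\infty^P/\mathcal R_\infty^M\ge H^{1-\alpha}/(16\sqrt2)$.*
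2. *Fix $B$ and the Lipschitz constants, with $K>1$. Let $\gamma\to1$, and choose $\epsilon$ so that $w(\eta_\Omega)=B$. Then $\mathcal R_1^{\rm plug}\ge\gamma HB$, while $\mathcal R_\infty^M=O(B)$.*

**Summary.** Suppose the two assumptions give equal one-step errors. Then the dimension-free minimax regret under (P) is smaller than that under (M) by at most a factor $\sqrt2$, and this factor is attained when $B=\infty$. With expanding dynamics it can instead be larger by a factor of order $H$. Plug-in planning forfeits this advantage of (M).

## 6 Combining Model and Policy Transfer

When both assumptions hold, choosing the better of the two methods' guarantees is not optimal. Algorithm 2 lets the joint policy propose actions and lets the reward model choose among them. It does not use the transition model. Put $u_*=\min(u_\Omega,u_A)$ and
$$\Gamma=\min\{\Phi(u_\Omega,\eta_\Omega),\ \Lambda(u_*,\eta_A)\}.$$

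**Theorem 6.1.** *Under (M) and (P), Algorithm 2 has regret at most $2\Lambda(u_*,\eta_A)$. If $\gamma\ge1/2$, then*
$$\Gamma/65\le\mathcal R_\infty^{MP}\le2\Gamma .$$

The gain over the earlier bounds is unbounded even in the contracting regime (1). As $K_R^\Omega$ and $K_T^A$ tend to zero with the other constants fixed, $\Gamma$ tends to zero. Both bounds of Fu et al. stay bounded away from zero.

## 7 Conclusion

We found the exact dimension-free minimax regret under each transfer assumption, and its order under both together. For expanding dynamics, a Lipschitz model can be worth a factor of the horizon more than a Lipschitz optimal policy, provided the planner accounts for the estimation error.

These are worst-case results, and they take the model and joint policy to be exact. Our hard instances have finite state and action sets of large diameter, so geometric restrictions could lower the regret. Three questions remain: the exact value of $\mathcal R_d^M$ when $d$ and $B$ are both finite, the behavior of $\mathcal R_d^P$ and $\mathcal R_d^{MP}$ for small $d$, and the best constants in Theorem 6.1.

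## References

- K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.
- G. Björck. Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.*, 1956.
- R. Bongole, A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering, M. Skoglund. Information-theoretic minimax regret bounds for reinforcement learning based on duality. arXiv:2410.16013, 2024.
- B. Bozkurt, A. Mahajan, A. Nayyar, Y. Ouyang. Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814, 2026.
- F. Doshi-Velez, G. Konidaris. Hidden parameter Markov decision processes. IJCAI, 2016.
- H. Fu, J. Yao, O. Gottesman, F. Doshi-Velez, G. Konidaris. Performance bounds for model and policy transfer in hidden-parameter MDPs. ICLR, 2023.
- K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. *Math. Methods Oper. Res.*, 2005.
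- N. Jiang, A. Kulesza, S. Singh, R. Lewis. The dependence of effective planning horizon on model accuracy. AAMAS, 2015.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- C. Manski. Minimax-regret treatment choice with missing outcome data. *J. Econometrics*, 2007.
- D. Maran, A. Metelli, M. Restelli. Tight performance guarantees of imitator policies with continuous actions. AAAI, 2023.
- E. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
- M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. 2025.
- S. Wang, J. Blanchet. Lipschitz regularity in Wasserstein robust stochastic optimal control. arXiv:2606.28633, 2026.
- Y. Zhou, Y. Song, S. Yüksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116, 2024.

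## A Transfer Algorithms

**Algorithm 1 (randomized truncated planning).**

1. Let $n$ be the least $t\ge0$ with $m_d(u_\Omega+L\eta_\Omega G_t)\ge B$, or $n=\infty$ if there is none.
2. Let $f(z)$ be the optimal $n$-step discounted return of task $z$ from $\mu$. Put $D=\sum_{t<n}\gamma^t(K_R^\Omega+LK_T^\Omega G_t)$.
3. Choose a distribution $\nu$ on $C$ maximizing $\int f\,d\nu+\frac D2\iint|z-z'|\,d\nu\,d\nu$.
4. Draw $z\sim\nu$ once. Follow the $n$-step optimal Markov policy of task $z$, and act arbitrarily afterwards.

**Algorithm 2 (hybrid transfer).** At state $s$, choose $z(s)\in C$ maximizing $\int R_g(s,a,\hat\omega)\,\pi(da|s,\delta_z)$. Draw the action from $\pi(\cdot|s,\delta_{z(s)})$.

All maxima are over compact sets with continuous objectives. The measurable maximum theorem supplies measurable choices.

## B Comparison with Previous Results

| Assumption | Stated by Fu et al., for $\gamma K<1$ | Dimension-free minimax regret, any $K$ | Attained by |
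|---|---|---|---|
| (M) | (1) at $(u_\Omega,\eta_\Omega)$ | $\Phi(\sqrt2u_\Omega,\sqrt2\eta_\Omega)$ | Algorithm 1 |
| (P) | $\gamma$ times (1) at $(u_A,\eta_A)$ | $\Lambda(u_A,\eta_A)$ | Plug-in policy |
| Both | Either bound | Of order $\Gamma$, for $\gamma\ge1/2$ | Algorithm 1 or 2 |

## C Proofs

### C.1 Preliminary results

**Proof of Lemma 3.1.** The function $w_n$ is concave and nondecreasing, and the claim is trivial for $n=0$. Let $\delta=|s-s'|$. For each action, couple the two successors optimally. Induction and Jensen's inequality give
$$|V_{n+1}(s)-V_{n+1}(s')|\le[L\delta]+\gamma w_n(K\delta)=w_{n+1}(\delta).$$
Now let $n\to\infty$. ∎

**Proof of Lemma 3.2.** We have
$$V^*-V=(r^*-r)+\gamma(P^*-P)V^*+\gamma P(V^*-V).$$
By Lemma 3.1 and Jensen's inequality, $(P^*-P)V^*\le w(\eta)$. Hence
$$V^*-V\le H(u+\gamma w(\eta))=u+\gamma H(u+w(\eta)).$$
Separating the first reward also gives $V^*-V\le[u]+\gamma HB$. The first bound equals $\Lambda$ when $u+w(\eta)\le B$, and the second equals $\Lambda$ otherwise. ∎

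The functions $w,\Phi,\Lambda$ are nondecreasing and concave, and they vanish at zero. Subadditivity of $[\cdot]$ gives
$$\Phi(u,\eta)\le H[u]+\Phi(0,\eta),\qquad \Lambda(u,\eta)\le H[u]+\Lambda(0,\eta). \tag{3}$$
It also gives $\Phi\le H(u+\gamma w(\eta))$. Together with $\Phi\le[u]+\gamma HB$, this proves $\Phi\le\Lambda$.

For $\gamma\ge1/2$, let $h$ be the least integer with $\gamma^h\le1/2$. Then $\gamma^h>1/4$. Since $1/2\le1-\gamma^h\le h/H$ and $H\ge\sum_{t<h}\gamma^t>h/2$, we have $H/2\le h<2H$.

**Lemma C.1.** *Let $\gamma\ge1/2$. If $K<1$, then $\Phi(0,\eta)\ge\Lambda(0,\eta)/8$. If $K\ge1$, then $\Phi(0,\eta)\le2w(h\eta)$.*

*Proof.* Let $K<1$. Then $G_h\ge\sum_{i<h}(\gamma K)^i\ge1/(2(1-\gamma K))$, so $L\eta G_h\ge w(\eta)/2$. Keeping the terms $t\ge h$ gives
$$\Phi(0,\eta)\ge\gamma^hH[w(\eta)/2]\ge H[w(\eta)]/8\ge\Lambda(0,\eta)/8 .$$

Let $K\ge1$. Then $G_t\le hK^t+G_{t-h}$, where $G_t=0$ for $t\le0$. Subadditivity gives $\Phi(0,\eta)\le w(h\eta)+\gamma^h\Phi(0,\eta)$, and the claim follows. ∎

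**Lemma C.2 (equilibrium inequality).** *Let $f$ be continuous on a compact set, and let $k$ be a continuous symmetric kernel on it. If the distribution $\nu$ maximizes $\int f\,d\nu+\frac12\iint k\,d\nu\,d\nu$, then every point $\theta$ of the set satisfies*
$$f(\theta)-\int f\,d\nu+\int k(\theta,z)\,d\nu(z)\le\iint k\,d\nu\,d\nu .$$
*Equality holds $\nu$-almost everywhere.*

*Proof.* The derivative of the objective along $(1-x)\nu+x\delta_\theta$ at $x=0$ is nonpositive, which is the inequality. Its two sides have the same $\nu$-average. ∎

Our lower bounds use finite *staged families*. A state consists of a label and a Euclidean position. An action consists of a mode and a Euclidean vector. Every label has a stage, and every transition moves to a later stage. The exception is a final absorbing state $\dagger$ with reward zero, in which every path ends.

**Lemma C.3 (embedding).** *Suppose a Lipschitz inequality for $R$ or $T$ from Definition 2.1 holds in a staged family whenever the states share a label and the actions share a mode. For $T$, suppose it is witnessed by couplings whose successors share a label. Then labels and modes can be replaced by real coordinates so that all such inequalities hold for all pairs. A policy whose mode does not depend on $\theta$ keeps its Lipschitz constant in $\theta$.*

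*Proof.* Pad positions with zeros to a common dimension, and let $b$ be the range of the rewards. Assign label coordinates backwards, starting with $\dagger$. Suppose the stages after $t$ have been placed and have total diameter $\Delta$. Place the labels of stage $t$ more than $\max(\Delta/K,b/L)$ from each other and from all labels already placed.

Consider two states with different labels, the earlier of stage $t$. All their successors lie in stages after $t$. Their transitions therefore differ by at most $\Delta$, and their rewards by at most $b$, as (S) requires.

Finally, place the modes more than $\max(\operatorname{diam}(S)/K_T^A,\,b/K_R^A)$ apart. Distances within a label or a mode are unchanged. ∎

We therefore check Lipschitz conditions only within labels and modes. We specify joint policies only at $\delta_\theta$ and extend them by mixing, which preserves $K_\pi^\Omega$ by convexity of $W$.

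A *tail* with ceiling $\bar x$, started at $x\in[0,\bar x]$, runs for $n$ steps and ignores actions and tasks. At its step $\tau=0,\dots,n-1$, the position is $K^\tau x$ and the reward is $-(x/\bar x)[LK^\tau\bar x]$. It satisfies (S) and has value $-(x/\bar x)w_n(\bar x)$. When an action starts a tail, the current step counts as step $0$. This preserves (S) if $x$ is a 1-Lipschitz function of the current position.

### C.2 Model transfer

**Proof of Theorem 4.1, upper bound.** First let $n<\infty$. Let $V_k^z$ be the optimal $k$-step value of task $z$. By Lemma 3.1, it is Lipschitz with constant $L_k=L\sum_{i<k}(\gamma K)^i$.

Run the $n$-step optimal policy of $z$ in task $\theta$. The Bellman equation for $z$ and condition (M) give
$$\mathbb E\big(R(s_t,a_t;\theta)+\gamma V^z_{n-t-1}(s_{t+1})\mid s_t\big)\ge V^z_{n-t}(s_t)-(K_R^\Omega+\gamma L_{n-t-1}K_T^\Omega)|\theta-z| .$$
Multiply by $\gamma^t$ and sum. Since $\sum_{t<n}\gamma^{t+1}L_{n-t-1}=L\sum_{t<n}\gamma^tG_t$, the first $n$ steps earn at least $f(z)-D|\theta-z|$. In particular, $f$ is $D$-Lipschitz.

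The later steps contribute at most $\gamma^nHB$ to the regret. By Lemma C.2, the regret is at most
$$f(\theta)-\int f\,d\nu+D\int|\theta-z|\,d\nu+\gamma^nHB\ \le\ D\iint|z-z'|\,d\nu\,d\nu+\gamma^nHB .$$
Since $C$ lies in a ball of radius $\epsilon$, this is at most $Dm_d\epsilon+\gamma^nHB$. The terms of $\varphi(m_d)$ are capped exactly for $t\ge n$, so this quantity equals $\varphi(m_d)$.

If $n=\infty$, then $B=\infty$ or $K<1$, so $\gamma K<1$. The same argument applies with $V^*$ and the constant $L/(1-\gamma K)$, and with no remainder term.

**Lower bound.** Fix $n$ and a finite subset $F$ of the ball of radius $\epsilon$. Let $\Theta=F\cup\{0\}$ and $\hat\omega=\delta_0$. Put
$$k(\theta,z)=\Phi_n(K_R^\Omega|\theta-z|,\,K_T^\Omega|\theta-z|),$$
and let $\nu$ maximize $I=\iint k\,d\nu\,d\nu$ over distributions on $F$.

The first action selects a mode $z\in\operatorname{supp}\nu$, which is stored in the label. Later actions are ignored. Starting from $x_0=0$, for $t<n$ let
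$$R=-[Lx_t+K_R^\Omega|\theta-z|],\qquad x_{t+1}=Kx_t+K_T^\Omega|\theta-z| .$$
Each stage contains the finitely many positions reachable under any sequence of parameters. Conditions (S) and (M) hold, and the return is $-k(\theta,z)$.

For $\theta\sim\nu$ the optimal return is zero. By Lemma C.2 with $f=0$, every choice of $z$ has average loss $I$. The choice precedes all feedback, so $\mathcal R_d^M\ge I$. Finitely supported distributions are weakly dense, and $\Phi_n\to\Phi$ uniformly on bounded sets. Taking the supremum over $F$ and $n$ proves the claim. ∎

**Proof of Corollary 4.2.** Independent, identically distributed points in the unit ball satisfy $\mathbb E|Z-Z'|^2\le2$, so $m_d\le\sqrt2$. The uniform distribution on $d$ orthonormal vectors gives $\mathcal R_d^M\ge(1-1/d)\varphi(\sqrt2)$. This proves the first identity. Two antipodal points give $\mathcal R_d^M\ge\varphi(2)/2\ge\varphi(m_d)/2$. If $B=\infty$, then $\varphi$ is linear and the two bounds of Theorem 4.1 coincide. ∎

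**Proof of Theorem 4.3.** Write $\eta=\eta_\Omega$. The estimated model satisfies (S). It differs from the true task by at most $u_\Omega$ in rewards and $\eta$ in transitions. Let $\hat J^*$ be its optimal return. By Lemma 3.2, the deployed policy earns at least $\hat J^*-\Lambda(u_\Omega,\eta)$.

Now repeat the induction of Lemma 3.1 across the two models. States at distance $\delta$ have successors at expected distance at most $K\delta+\eta$, so
$$|V_n(s)-\hat V_n(s')|\le\sum_{t<n}\gamma^t\big[u_\Omega+L(K^t|s-s'|+\eta G_t)\big].$$
Thus $J_\theta^*\le\hat J^*+\Phi(u_\Omega,\eta)$, which proves the upper bound.

For the lower bound, take $\Theta=\{0,\epsilon\}$ and $\hat\omega=\delta_0$. Put $u=[u_\Omega]$ and $c=\min(w_n(\eta),B-u)$. The decision states are $(t,x)$ with $0\le t\le n$ and $x\in\{0,\eta\}$, and the start is $(0,0)$. There are two modes.

- *Leave* starts a tail at $x$ with ceiling $\eta$.
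- *Stay* earns $-u\theta/\epsilon-c\,\mathbf 1\{t\ge1\}$. It moves to $(t+1,\eta\theta/\epsilon)$, or to $\dagger$ if $t=n$.

Conditions (S) and (M) hold. In task $0$, every state $(t,0)$ has value zero, and staying is optimal at the start. Staying is also optimal at every $(t,\eta)$, because $c\le w_n(\eta)$.

In task $\epsilon$ this policy stays throughout and loses $u+\sum_{t=1}^n\gamma^t(u+c)$, whereas leaving at once loses nothing. As $n\to\infty$, we have $u+c\to[u_\Omega+w(\eta)]$, so the regret tends to $\Lambda(u_\Omega,\eta)$.

If $B=\infty$, replace *leave* at stage $0$ by an $n$-step branch with $x'=Kx+K_T^\Omega\theta$ and reward $Lx+K_R^\Omega\theta$. From the start, this branch is worth zero in task $0$ and $\Phi_n(u_\Omega,\eta)$ in task $\epsilon$. The regret now tends to $\Lambda+\Phi=2\Phi$. ∎

### C.3 Policy transfer

The remaining constructions share the following setup. Let $v_0=0$, and let $v_1,\dots,v_N\in\mathbb R^d$ be unit vectors at mutual distance at least $1$.

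We can take $N\ge e^{d/8}$. Choose vectors from $\{\pm d^{-1/2}\}^d$ greedily at Hamming distance at least $d/4$. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-d/8}$ of the cube.

Task $i\in\{0,\dots,N\}$ has parameter $\epsilon v_i$, and $\hat\omega=\delta_0$. An action $(j,k)\in\{0,\dots,N\}^2$ has mode $j$, called the *key*, and vector $K_\pi^\Omega\epsilon\,v_k$, where $k$ is called the *dial*. Distinct tasks are at least $\epsilon$ apart, and distinct dials are at least $K_\pi^\Omega\epsilon$ apart. A policy that uses dial $i$ in task $i$, with a key that does not depend on $i$, is $K_\pi^\Omega$-Lipschitz.

**Proof of Theorem 5.1.** At each state, the plug-in and optimal action distributions are within $K_\pi^\Omega\epsilon$. Their induced rewards and transitions therefore differ by at most $u_A$ and $\eta_A$. Lemma 3.2 gives the upper bound.

*Construction.* Put $u=[u_A]$ and $c=\min(w_n(\eta_A),B-u)$. Stage $0$ has one state. At stages $1,\dots,n$ the decision states have positions $\eta_Av_l$, for $0\le l\le N$. In task $0$, every action earns zero and leads to $\dagger$. In task $i\ge1$ the rules are as follows.

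- At stage $0$ the reward is $-u\mathbf 1\{k\ne i\}$. The next index $l$ is $i$ if $k=i$, and $0$ otherwise.
- At a later stage, a key $j\ne i$ earns $-c-u\mathbf 1\{k\ne i\}$. The transition is the same as above, except that stage $n$ leads to $\dagger$.
- At a later stage, the key $j=i$ starts a tail at $\eta_A\mathbf 1\{l\ne i\}$ with ceiling $\eta_A$.

The starting point of the tail is 1-Lipschitz in the position, and $u+c\le B$, so (S) holds. Changing the dial changes the reward by at most $u_A$ and the successor by at most $\eta_A$. This gives the action inequalities.

*Optimal policy.* All rewards are nonpositive. In task $i\ge1$, key $i$ achieves value zero when $l=i$, and so dial $i$ achieves value zero at the start. When $l\ne i$, the action $(l,i)$ achieves $-c$. No key $j\ne i$ achieves more, and key $i$ achieves $-w_n(\eta_A)\le-c$.

Hence $(l,i)$ is optimal in every task, including task $0$, where all actions are optimal. At states without an index $l$, use $(0,i)$. This proves (P).

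*Regret.* Fix the algorithm's random seed. Until it uses $i$ as a key or a dial, it sees position $0$ and the rewards $-u,-u-c,-u-c,\dots$. This feedback does not depend on $i$. Given this feedback, the algorithm uses at most $2(t+1)$ indices in steps $0,\dots,t$. For $i$ uniform on $\{1,\dots,N\}$, the expected regret is therefore at least
$$u\Big(1-\frac2N\Big)+\sum_{t=1}^n\gamma^t(u+c)\Big(1-\frac{2(t+1)}N\Big).$$
We have $\sum_{t\ge1}\gamma^t(t+1)=\gamma H(H+1)\le2\gamma H^2$. So the limit as $n\to\infty$ is at least $(1-4H/N)\Lambda(u_A,\eta_A)$.

The plug-in policy plays $(0,0)$ throughout. Its regret in task $1$ tends to $\Lambda(u_A,\eta_A)$ in every dimension. ∎

**Proof of Corollary 5.2.** The identity $w(\eta)=[L\eta]+\gamma w(K\eta)$ gives $w(K\eta)\le w(\eta)/\gamma$. Applying this $\lceil\log_Kh\rceil$ times yields
$$w(h\eta)\le h^\alpha w(\eta)/\gamma\le4H^\alpha w(\eta).$$
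Lemma C.1 and (3) now give the first inequality in (2). The second is immediate from the definition of $\Lambda$.

Concavity gives $\mathcal R_\infty^M\le\sqrt2\,\Phi(u_\Omega,\eta_\Omega)$. For part 1, note that $w(\eta)\to0$ and $w(\eta)/\eta\to\infty$ as $\eta\to0$. So the term $Hu$ is negligible, and (2) gives the stated ratio.

For part 2, Theorem 4.3 and (2) give $\mathcal R_1^{\rm plug}\ge\gamma HB$. Also $B=w(\eta_\Omega)\ge H[L\eta_\Omega]$, so $Hu_\Omega\le BK_R^\Omega/(LK_T^\Omega)$. Finally, $H^\alpha\to1$ as $\gamma\to1$, so (2) gives $\mathcal R_\infty^M=O(B)$. ∎

### C.4 Combined transfer

**Proof of Theorem 6.1, upper bound.** In Algorithm 2 the true $\theta$ is one of the candidates, and $|R_g(\cdot,\hat\omega)-R(\cdot;\theta)|\le u_\Omega$. The algorithm's expected reward at each state is thus at most $2u_\Omega$ below that of the optimal policy.

Since $|z(s)-\theta|\le2\epsilon$, the shortfall is also at most $2u_A$, and the transitions differ by at most $2\eta_A$. Lemma 3.2 bounds the regret by $\Lambda(2u_*,2\eta_A)\le2\Lambda(u_*,\eta_A)$. Together with Corollary 4.2, this gives $\mathcal R_\infty^{MP}\le2\Gamma$.

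**Lower bound.** Write $\mathcal R=\mathcal R_\infty^{MP}$. By (3), we have $\Gamma\le X_1+X_2+X_3$, where
$$X_1=H[u_*],\qquad X_2=\min\{H[u_\Omega],\Lambda(0,\eta_A)\},\qquad X_3=\min\{\Phi(0,\eta_\Omega),\Lambda(0,\eta_A)\}.$$
It suffices to show $\mathcal R\ge X_1$, $\mathcal R\ge X_2/32$ and $\mathcal R\ge X_3/32$. We use the tasks, keys and dials of Section C.3.

*First family.* Let $\eta_*=\min(\eta_\Omega,\eta_A)$ and ignore the key. For $n$ steps from $x=0$, task $i$ has
$$R=-\big[Lx+u_*\mathbf 1\{k\ne i\}\big],\qquad x'=Kx+\eta_*\mathbf 1\{k\ne i\}.$$
Dial $i$ is optimal from every state by monotonicity, and (S), (M) and (P) hold.

As in Section C.3, for uniform $i\ge1$ an algorithm avoids dial $i$ through step $t$ with probability at least $1-(t+1)/N$. Letting $N\to\infty$ and then $n\to\infty$ gives $\mathcal R\ge\Phi(u_*,\eta_*)\ge X_1$. If $K<1$, Lemma C.1 also gives $\mathcal R\ge\Phi(0,\eta_*)\ge X_3/8$.

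*Second family.* Here the dial announces the next key, and key $0$ is a master key with a fixed price. There are two versions. In both, $\lambda=\lambda_1+\lambda_2$.

- **(a)** For any $K$, take $\lambda_2=0$ and $\lambda_1=\frac1{16}\min\{B,w_n(\eta_A),u_\Omega\}$.
- **(b)** For $K\ge1$, take $\lambda_1=0$ and $\lambda_2=\frac1{16}\min\{B,w_n(\eta_A),w_n(h\eta_\Omega)/h\}$.

Put $\kappa=\min(K,1)$. A state at stage $t\in\{1,\dots,h\}$ is a pair $(l,y)$ with position $(\eta_Av_l,\eta_\Omega y)$. In (a), $y$ is always $0$. In (b), $y\in\{0,\dots,t-1\}$. Stage $0$ has one state, earns zero, and leads to $(k,0)$.

For the action $(j,k)$ in task $i$, define the indicators of a wrong key and of an unannounced key:
$$p=\mathbf 1\{j\notin\{0,i\}\},\qquad q=\mathbf 1\{j\notin\{0,l\}\}.$$
The reward at stage $t$ is
$$-\gamma^{-t}\big(\lambda\mathbf 1\{j=0\}+\lambda_1p+(1-\kappa)\lambda q\big).$$
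An alarm $\xi\in\{0,1\}$ equals $1$ with probability $\kappa q$. In (b) the counter becomes $y'=y+p$. For $t<h$, the next index is $l'=0$ if $\xi=1$, and $l'=k$ otherwise.

From stage $h$ the next position is $(\eta_A\xi,\eta_\Omega y')$. There two tails start in parallel, one in each coordinate, with ceilings $\eta_A$ and $h\eta_\Omega$. Their rewards are added with the weights
$$\frac{\lambda}{\gamma^{h+1}w_n(\eta_A)}\qquad\text{and}\qquad\frac{h\lambda_2}{\gamma^{h+1}w_n(h\eta_\Omega)} .$$
Both weights are at most $1/2$, because $\gamma^{h+1}>1/8$. So the combined tail satisfies (S). Its cost, discounted to time $0$, is $\lambda\xi+\lambda_2y'$.

*Lipschitz conditions.* For $t\le h$ we have $\gamma^{-t}<4$, so the rewards lie between $-8\lambda\ge-B$ and $0$.

- Changing $l$ moves the position by at least $\eta_A$. It changes the reward by at most $4(1-\kappa)\lambda\le(1-\kappa)w(\eta_A)\le L\eta_A$. The reward does not depend on $y$.
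- In (a), the alarms at two states can be coupled to differ with probability at most $\kappa$, and the successors then differ by at most $\eta_A$. In (b), transitions are deterministic and increase the distance in neither block of coordinates. This completes (S).
- Changing the dial from $k$ to $k'$ leaves the reward unchanged. It moves the successor by at most $\eta_A|v_k-v_{k'}|$, which is $K_T^A$ times the action distance.
- In (a), changing the task affects only the reward, by at most $4\lambda_1\le u_\Omega$. In (b), it affects only the successor, by at most $\eta_\Omega$. This gives (M).

*Optimal policy.* Measure all costs discounted to time $0$. For $i\ge1$, we claim that the optimal remaining cost at $(l,y)$ is $\lambda\mathbf 1\{l\ne i\}+\lambda_2y$.

Argue backwards from stage $h$. For any key, dial $i$ is a best dial and leaves the continuation cost $\lambda\xi+\lambda_2y'$. The total expected cost of key $j$ is therefore
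$$\lambda\big(\mathbf 1\{j=0\}+p+q\big)+\lambda_2y .$$
The integer in parentheses vanishes only if $j=l=i$. At $j=l$ it equals $\mathbf 1\{l\ne i\}$. This proves the claim and shows that $(l,i)$ is optimal. At the start, dial $i$ achieves the optimal return, which is zero.

In task $0$ we have $\mathbf 1\{j=0\}+p=1$ for every key. Each stage thus contributes $\lambda$, plus nonnegative costs that arise only when $q=1$. So $(l,0)$ is optimal. Using $(0,i)$ at all other states, we obtain (P).

*Regret.* Until key $i$ is used, the law of the history is the same in all tasks $i\ge1$. For uniform $i$, the algorithm therefore avoids key $i$ in stages $1,\dots,h$ with probability at least $1-h/N$. On that event each stage contributes at least $\lambda$, through the master key or a wrong key. Letting $N\to\infty$ gives $\mathcal R\ge h\lambda$.

Now let $n\to\infty$, and use $h\ge H/2$ and $\Lambda(0,\eta_A)\le H[w(\eta_A)]$. Version (a) gives
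$$\mathcal R\ge\tfrac{H}{32}\min\{[u_\Omega],[w(\eta_A)]\}\ge X_2/32 .$$
For $K\ge1$, version (b) and Lemma C.1 give
$$\mathcal R\ge\tfrac1{32}\min\{H[w(\eta_A)],\,2w(h\eta_\Omega)\}\ge X_3/32 .$$
The first family covered $X_3$ for $K<1$. Hence $\Gamma\le65\,\mathcal R$. ∎
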